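\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\title{Denominator-Free Residual Bounds for Adaptive Cross Approximation
with Optimal Oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\eu}{\mathrm{e}}
\renewcommand{\O}{\mathcal{O}}

\begin{document}

\maketitle

\begin{abstract}
Adaptive cross approximation (ACA) compresses a matrix by interpolating it on a
few rows and columns. Loe, Huang, and Needell wrote each residual entry as the
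product of two weighted norms of singular-vector rows and an inner product of
blades, divided by a normalized pivot determinant. This determinant can be tiny
for every choice of pivots. We show that, once the number of pivots may adapt to
the matrix, the denominator can be removed together with the $k$ leading
coordinates of both norms. Every matrix has a cross approximation with fewer
than $2k$ pivots that obeys the entrywise Cauchy--Schwarz bound of the rank-$k$
truncated SVD up to a factor $8$. The factor $1+\epsilon$ is reached with
$(1+o(1))k\epsilon^{-1}\ln(1/\epsilon)$ pivots. This count is optimal, including
its leading constant and the logarithm, which is absent for
positive-semidefinite matrices. The same argument lowers the max-norm
quasi-optimality factor for fewer than $2k$ pivots from $4k$ to $8\sqrt k$,
which is the optimal order. A deterministic restarted form of greedy ACA
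computes such approximations in polynomial time.
\end{abstract}

\section{Introduction}

Matrices that discretize integral operators or smooth kernels are often close to
matrices of small rank, and this can be exploited to save memory and arithmetic
\cite{Beb}. Let $A\in\R^{n\times m}$ have rank $r$ and thin SVD
$A=U\Sigma V^\top$, and let $u_\ell,v_p\in\R^r$ be the rows of $U$ and $V$.
Besides being optimal in the operator norm, the rank-$k$ truncated SVD $A_k$
comes with a guarantee for each entry. By Cauchy--Schwarz,
\begin{equation}\label{eq:svd}
|(A-A_k)_{\ell p}|\le\|u_\ell\|_{\sigma,k}\|v_p\|_{\sigma,k}\le\sigma_{k+1},
\qquad\text{where}\quad
\|x\|_{\sigma,k}^2=\sum_{q>k}\sigma_qx_q^2 .
\end{equation}
The middle quantity reflects the geometry of the singular vectors and can be far
smaller than $\sigma_{k+1}$. We ask how many rows and columns a cross
approximation needs in order to inherit \eqref{eq:svd}.

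\subsection{Cross approximations}

A \emph{cross with $j$ pivots} is a pair of index sets $I\subseteq[n]$,
$J\subseteq[m]$ of size $j\ge0$ for which the pivot block $S=A(I,J)$ is
nonsingular. Its residual
\[
E=A-A(:,J)S^{-1}A(I,:)
\]
vanishes on the rows $I$ and the columns $J$. Throughout, $k$ is the rank with
which we compare, $s\ge k$ is the largest number of pivots allowed, and
\[
N=s+1,\qquad d=N-k .
\]
Thus $d=1$ means that there is no oversampling. We also use the benchmark
$\delta_k(A)=\min\{\|A-B\|_{\max}:\rank B\le k\}$, where $\|\cdot\|_{\max}$ is
the largest modulus of an entry.

\subsection{Adaptive cross approximation and its geometry}

ACA enlarges a cross by one row and one column at a time. A \emph{greedy step}
adds the row and column of a residual entry of largest modulus. The main theorem
of Loe, Huang, and Needell \cite[Theorem 2.1]{LHN} describes the residual through
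exterior algebra. In the notation recalled in Section \ref{sec:notation},
\begin{equation}\label{eq:blade}
E_{\ell p}
=\frac{\inner{u_I\wedge u_\ell,\,v_J\wedge v_p}_\sigma}{\det S}
=\frac{\|u_\ell\|_\sigma\|v_p\|_\sigma
\inner{\widehat u_I\wedge\widehat u_\ell,\,
\widehat v_J\wedge\widehat v_p}_\sigma}{\det\bar S}.
\end{equation}
Here $\|\cdot\|_\sigma=\|\cdot\|_{\sigma,0}$, hats indicate that each row is
normalized in this norm, and $\bar S$ is the pivot block of the normalized rows.
For a cross with $k$ pivots, the formula leads to
\begin{equation}\label{eq:old}
|E_{\ell p}|\le\frac{\|u_\ell\|_\sigma\|v_p\|_\sigma}{|\det\bar S|},
\qquad
\|E\|_{\max}\le\frac{\sigma_1^k\sigma_{k+1}}{|\det S|},
\end{equation}
the second estimate being \cite[Corollary 2.6]{LHN}.

These estimates apply to any pivots, but their denominators cannot be controlled
by choosing the pivots well. If $A$ is an $n\times n$ Hadamard matrix scaled to
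be orthogonal, then $|\det\bar S|=|\det S|\le(k/n)^{k/2}$ for every $k\times k$
block. In addition, the norms in the first estimate contain the large singular
values that \eqref{eq:svd} omits. Our aim is to remove both defects.

\subsection{Related work}

\paragraph{Maximum-volume guarantees.}
Suppose that $S$ maximizes $|\det S|$ among all $s\times s$ blocks. Goreinov and
Tyrtyshnikov \cite{GT01} proved $\|E\|_{\max}\le N\sigma_N$, and de Hoog and
Hegland \cite{dHH} sharpened this to
\begin{equation}\label{eq:dhh}
\|E\|_{\max}\le N\Big(\sum_{q\le N}\sigma_q^{-2}\Big)^{-1/2}
\le\frac{N}{\sqrt d}\,\sigma_{k+1}.
\end{equation}
The last factor is at least $2\sqrt k$, however much one oversamples. Schneider
\cite{Sch} and Goreinov and Tyrtyshnikov \cite{GT11} obtained
$\|E\|_{\max}\le(k+1)^2\delta_k(A)$ for $s=k$. Osinsky extended this to
$(N^2/d)\,\delta_k(A)$, whose best value is $4k\,\delta_k(A)$, at $s=2k-1$; see
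\cite[Section 3]{Ull}. Ullrich \cite{Ull} recently proved versions of these
estimates in terms of Hilbert numbers.

\paragraph{Other cores and positive-semidefinite matrices.}
Osinsky and Zamarashkin \cite{OZ} replace $S^{-1}$ by a rank-$k$ truncated
pseudoinverse and obtain the max-norm errors $(N/d)\sigma_{k+1}$ and
$(N^2/d)\delta_k(A)$. Their approximation does not in general interpolate $A$,
and its residual is not the one in \eqref{eq:blade}. Neumayer and T.~Ullrich
showed that a maximum-volume set of $s$ vectors approximates a family in a
Hilbert space within $N/d$ times its Kolmogorov $k$-width; see
\cite[Remark 8]{Ull}. After rescaling, this gives the first bound in
\eqref{eq:svd}, with the factor $(N/d)^2$, for a cross of a
positive-semidefinite matrix. In both settings $\O(k/\epsilon)$ rows and columns
suffice for the error $(1+\epsilon)\sigma_{k+1}$.

\paragraph{ACA and pivot selection.}
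The worst-case bound for $k$ greedy steps contains a factor $4^k$ \cite{CKM}.
Gilles \cite[Theorem 2.2]{Gil} used the classical fact that the pivots multiply
to a minor to show that one of the first $N$ greedy residuals has max norm at
most $(\sigma_1\cdots\sigma_N)^{1/N}$. Divan and Gilles \cite{DG} carried this
idea over to random pivots. Products of consecutive greedy errors appear earlier
in reduced-basis theory \cite{DPW}. We combine this device with a Cauchy--Binet
average of minors, of the kind used in \cite{GT01,dHH} for cofactors and in
discrepancy theory for minors of all sizes \cite{MNT}. A pivot block that may
both grow and shrink is also a feature of the rank-revealing method of Schork
and Gondzio \cite{SG}.

\subsection{Contributions and organization}

The numerator of \eqref{eq:blade} at one ACA step is the denominator at the
next. Over $d$ consecutive steps the intermediate determinants cancel, and a
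good starting block cancels the $k$ leading singular values as well. This leads
to the following results.

\begin{enumerate}
\item
Our main result, Theorem \ref{thm:main}, gives every matrix a cross with at most
$s$ pivots such that
\begin{equation}\label{eq:goal}
|E_{\ell p}|\le C\,\|u_\ell\|_{\sigma,k}\|v_p\|_{\sigma,k}
\qquad\text{for all }\ell,p,
\end{equation}
with $C=\frac Nd\binom Nk^{1/d}$. In particular $C\le8$ for $s=2k-1$. The
constant is optimal up to the factor $\eu\pi$ for all $k$ and $s$.

\item
The number of pivots required for $C=1+\epsilon$ is
$(1+o(1))k\epsilon^{-1}\ln(1/\epsilon)$ as $\epsilon\to0$, uniformly in $k$
(Theorem \ref{thm:log}). The lower bound applies to every pivoting strategy, and
already to the weaker target $\|E\|_{\max}\le(1+\epsilon)\sigma_{k+1}$.

\item
We prove a family of max-norm estimates whose two endpoints are \eqref{eq:dhh}
and the bound of Gilles (Theorem \ref{thm:max}). It determines the worst-case
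error up to an absolute constant under any prescribed upper bounds on the
singular values. We also replace the quasi-optimality factor $N^2/d$ by
$\eu N^2/d^{3/2}$, which is the optimal order for $s<2k$, and $4k$ by
$8\sqrt k$.

\item
With exactly $k$ random pivots, the first estimate in \eqref{eq:old} holds in
mean square with no denominator, with smaller weights, and with the sharp
constant one (Theorem \ref{thm:mean}).
\end{enumerate}

Unlike \eqref{eq:old}, these bounds concern suitably chosen pivots. Section
\ref{sec:theory} proves them, and Section \ref{sec:algorithm} gives the
algorithm. Section \ref{sec:examples} constructs the extremal matrices.

\section{Exterior-algebraic estimates}\label{sec:theory}

\subsection{Notation and preliminaries}\label{sec:notation}

Following \cite{LHN}, put $\inner{x,y}_\sigma=x^\top\Sigma y$, so that
$A_{ij}=\inner{u_i,v_j}_\sigma$. On blades, set
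\[
\inner{x_1\wedge\cdots\wedge x_j,\,y_1\wedge\cdots\wedge y_j}_\sigma
=\det\big[\inner{x_a,y_b}_\sigma\big]_{a,b=1}^j .
\]
We write $u_I$ for the wedge product of the $u_i$ with $i\in I$ in increasing
order, and define $v_J$ and the coordinate blades $e_K$ in the same way. The
$e_K$ are orthogonal, with
$\inner{e_K,e_K}_\sigma=\sigma_K=\prod_{q\in K}\sigma_q$. The first equality in
\eqref{eq:blade} is the Schur-complement formula. In particular, adding the
pivot $(\ell,p)$ to a cross multiplies $|\det S|$ by $|E_{\ell p}|$.

For a matrix $M$, let $Z_j(M)$ be the sum of the squares of its $j\times j$
minors, and let $\mu_j(M)$ be their root mean square. The empty minor equals
one. Cauchy--Binet gives $Z_j(M)=\sum_{|K|=j}\sigma_K(M)^2$. For a nonsingular
$T\in\R^{N\times N}$, passing from $K$ to its complement therefore yields
\begin{equation}\label{eq:rms}
\mu_k(T)=\binom Nk^{-1}Z_k(T)^{1/2}
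=\binom Nk^{-1}|\det T|\,Z_d(T^{-1})^{1/2}.
\end{equation}
We abbreviate $\beta=\binom Nk^{1/d}$. Since $\binom Nj\le(\eu N/j)^j$,
\begin{equation}\label{eq:beta}
\beta\le\frac{\eu N}{d},\qquad
\beta\le\Big(\frac{\eu N}{k}\Big)^{k/d}\ \text{ if }k\ge1,\qquad
\text{and also }\ \beta\le4\ \text{ if }N=2k .
\end{equation}
If $r\le s$, then $r$ greedy steps give $E=0$. We may thus assume $r\ge N$ when
proving upper bounds for crosses with at most $s$ pivots. Table
\ref{tab:notation} collects the recurring symbols.

\begin{table}[t]
\caption{Recurring symbols.}\label{tab:notation}
\centering\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$k$, $s$ & Comparison rank and pivot budget\\
$N$, $d$, $\beta$ & $s+1$, $s+1-k$, and $\binom Nk^{1/d}$\\
$\|x\|_{\sigma,k}$ & Weighted norm of the coordinates after the $k$th\\
$Z_j(M)$, $\mu_j(M)$ & Sum of squares and root mean square of the $j\times j$ minors\\
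$\delta_k(A)$ & Best rank-$k$ error in the max norm\\
$\Id$ & Identity matrix\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Telescoping the pivot determinants}

Let $M$ have rank at least $N$, and let $S$ be a nonsingular $k\times k$ block of
$M$. Perform $d$ greedy steps starting from $S$, breaking ties in a fixed way.
Let $E_j$ be the residual when there are $j$ pivots, and let $T$ be the final
$N\times N$ pivot block. None of $E_k,\ldots,E_s$ vanishes, because
$\rank M\ge N$, so $T$ is nonsingular. For $\eta\ge1$, we call $S$
\emph{$\eta$-stable} if
\[
\mu_k(T)\le\eta\,|\det S| .
\]
A $k\times k$ block of maximum volume is $1$-stable. Stability is a much weaker
requirement, since it compares $S$ only with an average inside one small
submatrix.

\begin{lemma}\label{lem:window}
If $S$ is $\eta$-stable, then
\[
\min_{k\le j\le s}\|E_j\|_{\max}
\le\eta^{1/d}\beta\,Z_d(T^{-1})^{-1/(2d)}
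\le\eta^{1/d}\beta\,\big(\sigma_{k+1}(T)\cdots\sigma_N(T)\big)^{1/d}.
\]
\end{lemma}

\begin{proof}
The greedy step applied to $E_j$ multiplies the volume of the pivot block by
$\|E_j\|_{\max}$. Stability and \eqref{eq:rms} give
\[
\prod_{j=k}^s\|E_j\|_{\max}=\frac{|\det T|}{|\det S|}
\le\frac{\eta\,|\det T|}{\mu_k(T)}
=\eta\binom Nk Z_d(T^{-1})^{-1/2}.
\]
The smallest of the $d$ factors is at most their geometric mean. For the second
inequality, keep only the term $\prod_{q>k}\sigma_q(T)^{-2}$ of $Z_d(T^{-1})$.
\end{proof}

\subsection{An entrywise bound without the denominator}

Lemma \ref{lem:window} does not involve the $k$ leading singular values of $T$.
This suggests normalizing the singular-vector rows by their tail norms in place
of the full norms used in \eqref{eq:blade}.

\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times m}$ and $1\le k\le s$. There is a cross with at most $s$
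pivots whose residual satisfies
\begin{equation}\label{eq:main}
|E_{\ell p}|\le\frac Nd\binom Nk^{1/d}\,
\|u_\ell\|_{\sigma,k}\|v_p\|_{\sigma,k}
\qquad\text{for all }\ell\in[n],\ p\in[m].
\end{equation}
The constant is at most $\eu(N/d)^2$, and at most $(\eu^2\rho)^{1/(\rho-1)}$
with $\rho=N/k$. It is at most $8$ when $s=2k-1$.
\end{theorem}

\begin{proof}
Choose positive numbers $a_\ell\ge\|u_\ell\|_{\sigma,k}$ and
$b_p\ge\|v_p\|_{\sigma,k}$, and define
\begin{equation}\label{eq:scaled}
M_{\ell p}=\frac{A_{\ell p}}{a_\ell b_p}.
\end{equation}
The matrices $M$ and $A$ have the same crosses. If a cross has residual $E$ in
$A$, then its residual in $M$ has entries $E_{\ell p}/(a_\ell b_p)$.

Splitting the SVD of $A$ after $k$ terms writes any $N\times N$ submatrix of $M$
as
\[
T=T_0+XY^\top,\qquad\rank T_0\le k .
\]
The $N$ rows of $X$ have the form $(\sqrt{\sigma_q}\,U_{\ell q}/a_\ell)_{q>k}$,
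and those of $Y$ have the form $(\sqrt{\sigma_q}\,V_{pq}/b_p)_{q>k}$. All of
them have Euclidean norm at most one. Weyl's inequality
$\sigma_{k+i}(T)\le\sigma_i(XY^\top)$ and Cauchy--Schwarz for the nuclear norm
$\|\cdot\|_*$ give
\[
\sum_{q=k+1}^N\sigma_q(T)\le\|XY^\top\|_*\le\|X\|_F\|Y\|_F\le N .
\]
The geometric mean of these $d$ singular values is thus at most $N/d$. By Lemma
\ref{lem:window}, every $\eta$-stable block of $M$ leads to a cross with at most
$s$ pivots such that
\begin{equation}\label{eq:weighted}
|E_{\ell p}|\le\eta^{1/d}\beta\,\frac Nd\,a_\ell b_p
\qquad\text{for all }\ell,p .
\end{equation}

Now take $a_\ell=\|u_\ell\|_{\sigma,k}+\tau$ and
$b_p=\|v_p\|_{\sigma,k}+\tau$, and start from a maximum-volume block, so that
$\eta=1$. There are finitely many crosses, so one of them satisfies
\eqref{eq:weighted} along a sequence $\tau\downarrow0$. This proves
\eqref{eq:main}. The estimates for the constant follow from \eqref{eq:beta},
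from $N/d=1+k/d\le\eu^{k/d}$, and from $k/d=1/(\rho-1)$.
\end{proof}

Compared with \eqref{eq:old}, the factor $1/|\det\bar S|$ has become a number
depending only on $k$ and $s$, and $\sigma_1,\ldots,\sigma_k$ have disappeared.
For $s=k$ the constant is $(k+1)^2$, and the result follows by rescaling the
estimate of \cite{Sch,GT11}. The gain comes from choosing the best of $d$
consecutive ranks.

\paragraph{Example.}
This freedom is necessary. If $A\in\R^{N\times N}$ is nonsingular and a cross
omits only row $\ell$ and column $p$, the cofactor formula gives
\begin{equation}\label{eq:last}
|E_{\ell p}|=1/|(A^{-1})_{p\ell}| .
\end{equation}
For an orthogonally scaled Hadamard matrix, all singular values equal one, yet
every cross with exactly $s$ pivots has error $\sqrt{s+1}$. No guarantee for a
prescribed number of pivots can therefore have a bounded constant.

\subsection{Max-norm estimates}

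Applying Lemma \ref{lem:window} to $A$ itself requires no knowledge of the SVD.

\begin{theorem}\label{thm:max}
Let $0\le k\le s<r$. There is a cross with at least $k$ and at most $s$ pivots
that satisfies both
\begin{equation}\label{eq:spectral}
\|E\|_{\max}
\le\beta\Big(\sum_{K\subseteq[N],\,|K|=d}\sigma_K^{-2}\Big)^{-1/(2d)}
\le\beta\,\sigma_{k+1}
\end{equation}
and
\begin{equation}\label{eq:cheb}
\|E\|_{\max}\le\beta\frac{N}{\sqrt d}\,\delta_k(A)
\le\frac{\eu N^2}{d^{3/2}}\,\delta_k(A).
\end{equation}
For $s=2k-1$, this gives
$\|E\|_{\max}\le\min\{4\sigma_{k+1},\,8\sqrt k\,\delta_k(A)\}$.
\end{theorem}

\begin{proof}
Use Lemma \ref{lem:window} with $M=A$ and a $1$-stable block. Since $T$ is a
submatrix of $A$, we have $\sigma_q(T)\le\sigma_q$ for every $q$, which gives
\eqref{eq:spectral}. Restricting a best max-norm approximation of $A$ to $T$ and
applying the Eckart--Young theorem gives
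$\sum_{q>k}\sigma_q(T)^2\le N^2\delta_k(A)^2$. The geometric mean of
$\sigma_{k+1}(T),\ldots,\sigma_N(T)$ is therefore at most
$N\delta_k(A)/\sqrt d$. This proves \eqref{eq:cheb}.
\end{proof}

The case $d=1$ of \eqref{eq:spectral} is the bound of de Hoog and Hegland, and
the case $d=N$ is the bound of Gilles. Intermediate values can be much better
than both. Let $N=2k$, let $\sigma_{k+1}=\cdots=\sigma_N=1$, and let the first
$k$ singular values tend to infinity. The two endpoint bounds tend to $2\sqrt k$
and to infinity, whereas $d=k$ gives at most $4$. Likewise, the first bound in
\eqref{eq:cheb} is never worse than Osinsky's, because
$\beta\le N/(d!)^{1/d}\le N/\sqrt d$.

The Hilbert number $h_k(A)$ is the supremum of $\sigma_{k+1}(XAY)$ over
contractions $Y:\ell_2^{k+1}\to\ell_1^m$ and $X:\ell_\infty^n\to\ell_2^{k+1}$.
By \cite[Lemma 2]{Ull}, every $N\times N$ submatrix satisfies
$\sigma_{k+1}(T)\le Nh_k(A)$. For $s=2k-1$, the cross in Theorem \ref{thm:max}
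thus also has error at most $8k\,h_k(A)$. The corresponding factor in
\cite[Section 3]{Ull} is $4k^{3/2}$, and the optimal order $k$ is reached there
for general matrices by truncating the core.

\subsection{Exactly $k$ pivots}

Without oversampling, the denominator can still be removed on average. We use
the two-sided volume sampling of Zamarashkin and Osinsky \cite{ZO}, who bounded
its expected Frobenius error. The following estimate treats each entry
separately.

\begin{theorem}\label{thm:mean}
Let $1\le k<r$, and draw a cross with $k$ pivots with probability
$\det A(I,J)^2/Z_k(A)$. Put $w_q=\min\{\sigma_q,\|A-A_k\|_F\}$ and
$\|x\|_w^2=\sum_qw_qx_q^2$. Then
\[
\big(\Exp\,E_{\ell p}^2\big)^{1/2}\le\|u_\ell\|_w\|v_p\|_w
\qquad\text{for all }\ell,p .
\]
\end{theorem}

\begin{proof}
Write $x=u_\ell$, $y=v_p$, and $Z_j=Z_j(A)$. The sampling weight cancels the
denominator in \eqref{eq:blade}. Summing over all sets of size $k$, including
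those with singular blocks, gives
\[
Z_k\,\Exp\,E_{\ell p}^2
\le\sum_{I,J}\inner{u_I\wedge x,\,v_J\wedge y}_\sigma^2
=\sum_{K,L}\inner{e_K\wedge x,\,e_L\wedge y}_\sigma^2 .
\]
The equality holds because $u_I=\sum_K\det U(I,K)e_K$, the matrix
$[\det U(I,K)]_{I,K}$ has orthonormal columns by Cauchy--Binet, and the same is
true for $V$.

If $K=L$, the last inner product is $\sigma_K\sum_{q\notin K}\sigma_qx_qy_q$. If
$L\setminus K=\{q\}$ and $K\setminus L=\{t\}$, it is
$\pm\sigma_{K\cup L}x_qy_t$. Otherwise it vanishes. Define
\[
g_q=\sigma_q^2\sum_{|K|=k,\ q\notin K}\sigma_K^2,
\qquad
f_j^{qt}=\sum_{|K|=j,\ q,t\notin K}\sigma_K^2\quad(q\ne t).
\]
The sum over $K$ and $L$ then equals
\[
\sum_qg_qx_q^2y_q^2+\sum_{q\ne t}
\Big(\sigma_q\sigma_tf_k^{qt}\,x_qy_qx_ty_t
+\sigma_q^2\sigma_t^2f_{k-1}^{qt}\,x_q^2y_t^2\Big),
\]
where the second sum runs over ordered pairs. After we apply
$2x_qy_qx_ty_t\le x_q^2y_t^2+x_t^2y_q^2$, the coefficient of $x_q^2y_t^2$ for
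$q\ne t$ is
\[
\sigma_q\sigma_t\big(f_k^{qt}+\sigma_q\sigma_tf_{k-1}^{qt}\big)
\le\sigma_q\sigma_t
\big(f_k^{qt}+\sigma_t^2f_{k-1}^{qt}\big)^{1/2}
\big(f_k^{qt}+\sigma_q^2f_{k-1}^{qt}\big)^{1/2}
=\sqrt{g_qg_t}
\]
by Cauchy--Schwarz. Hence
\[
Z_k\,\Exp\,E_{\ell p}^2
\le\Big(\sum_q\sqrt{g_q}\,x_q^2\Big)\Big(\sum_t\sqrt{g_t}\,y_t^2\Big).
\]
By definition, $g_q\le\sigma_q^2Z_k$ and $g_q\le Z_{k+1}$. Every set of $k+1$
indices contains one larger than $k$, so $Z_{k+1}\le Z_k\|A-A_k\|_F^2$. Thus
$g_q\le w_q^2Z_k$, which completes the proof.
\end{proof}

\paragraph{Example.}
Let $N=k+1$ and $A=\Id-(1-\tau)\mathbf 1\mathbf 1^\top/N\in\R^{N\times N}$, with
$0<\tau<1$. Every $w_q$ equals $\tau$, so $\|u_\ell\|_w\|v_p\|_w=\tau$ for each
of the $N^2$ entries. By \eqref{eq:last}, every cross with $k$ pivots has
$\|E\|_F\ge N\tau/(1+k\tau)$. Letting $\tau\to0$ shows that no distribution on
such crosses improves the constant one in Theorem \ref{thm:mean}.

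\section{Restarted pivoting}\label{sec:algorithm}

The proofs of Theorems \ref{thm:main} and \ref{thm:max} use maximum volume only
to supply a stable block. When a block fails to be stable, the submatrix $T$
contains a better one. This suggests Algorithm \ref{alg:restart}, which
alternates between growing the cross and pruning it.

\begin{algorithm}[t]
\caption{Restarted ACA}\label{alg:restart}
\begin{algorithmic}[1]
\Require Matrix $M\in\R^{n\times m}$, integers $1\le k\le s<\rank M$, and
threshold $\eta>1$
\Ensure A cross with at most $s$ pivots
\State $S'\gets$ the pivot block after $k$ greedy steps from the empty cross
\Repeat
  \State $S\gets S'$
  \State Perform $d$ greedy steps from $S$, obtaining $E_k,\ldots,E_s$ and $T$
  \State $S'\gets T$
  \State Delete $d$ rows and then $d$ columns of $S'$ one at a time, each time
  maximizing $\mu_k(S')$
\Until{$|\det S'|\le\eta\,|\det S|$}
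\State \Return the cross of the last pass with the smallest $\|E_j\|_{\max}$,
$k\le j\le s$
\end{algorithmic}
\end{algorithm}

To bound the number of passes, we need a two-sided analogue of the greedy volume
estimate of \c{C}ivril and Magdon-Ismail \cite{CM}. Let $\nu_j(M)$ be the
largest modulus of a $j\times j$ minor of $M$.

\begin{lemma}\label{lem:start}
The pivot block $S$ produced by $k$ greedy steps from the empty cross satisfies
$\nu_k(M)\le((k+1)!)^2|\det S|$.
\end{lemma}

\begin{proof}
The first step writes $M=M'+\alpha xy^\top$, where $M'$ is the residual,
$|\alpha|=\|M\|_{\max}$, and $\|x\|_\infty,\|y\|_\infty\le1$. In particular
$\|M'\|_{\max}\le2|\alpha|$. For index sets of size $k$,
\[
\det M(I,J)=\det M'(I,J)
+\alpha\,y(J)^\top\operatorname{adj}\big(M'(I,J)\big)x(I).
\]
Expanding the first determinant on the right along a row gives
$\nu_k(M)\le(2k+k^2)|\alpha|\nu_{k-1}(M')$. The remaining steps are greedy steps
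for $M'$, and $|\det S|$ is the product of the moduli of the pivots. Since
$2k+k^2\le(k+1)^2$, the result follows by induction on $k$.
\end{proof}

\begin{prop}\label{prop:algorithm}
Algorithm \ref{alg:restart} makes at most $1+2k\ln(k+1)/\ln\eta$ passes, each
using $\O(nmN+N^5)$ operations in exact arithmetic. Applied to
\eqref{eq:scaled}, it returns a cross satisfying \eqref{eq:weighted}. Applied to
$A$, it returns a cross satisfying \eqref{eq:spectral} and \eqref{eq:cheb} with
the right-hand sides multiplied by $\eta^{1/d}$.
\end{prop}

\begin{proof}
If a matrix has more than $k$ rows, each of its $k\times k$ minors survives the
same number of single-row deletions. The average of $\mu_k^2$ over these
deletions is therefore the value before deletion, and the best deletion does not
decrease $\mu_k$. The same holds for columns. Pruning thus gives
$|\det S'|\ge\mu_k(T)$, so $S$ is $\eta$-stable when the algorithm stops. The
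error bounds follow from Lemma \ref{lem:window} as in the proofs of Theorems
\ref{thm:main} and \ref{thm:max}.

Each restart multiplies $|\det S|$ by more than $\eta$. By Lemma
\ref{lem:start}, the total increase is at most $((k+1)!)^2\le(k+1)^{2k}$, which
bounds the number of passes. Forming $E_k,\ldots,E_s$ costs $\O(nmN)$. Pruning
evaluates $Z_k(B)$ for $\O(N^2)$ submatrices $B$ of $T$. As in the derandomized
volume sampling of \cite{DR}, $Z_k(B)$ is read off from the characteristic
polynomial of $BB^\top$, which takes $\O(N^3)$ operations by reduction to
Hessenberg form.
\end{proof}

With $\eta=\eu^k$ there are at most $1+2\ln(k+1)$ passes, whatever the
conditioning of $A$, and the constant in \eqref{eq:weighted} is at most
$(\eu^3\rho)^{1/(\rho-1)}$. Like greedy ACA, the algorithm searches the whole
residual. Its entrywise version also needs upper bounds $a_\ell,b_p$ for the
tail norms.

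\section{Extremal examples}\label{sec:examples}

Let $C(k,s)$ be the smallest $C$ such that every real matrix, with any choice of
thin SVD, has a cross with at most $s$ pivots satisfying \eqref{eq:goal}. Define
$C_{\max}(k,s)$ in the same way for the target $\|E\|_{\max}\le C\sigma_{k+1}$.
Both constants are nonincreasing in $s$, and $C_{\max}\le C$ by \eqref{eq:svd}.
We bound them from below using two families of matrices for which every cross
with a nonzero residual has a large residual entry.

\subsection{A triangular Toeplitz matrix}

For $t>1$ and an integer $h\ge2$, let $B\in\R^{h\times h}$ be lower triangular
with
\[
B_{ii}=t,\qquad B_{ij}=(t^2-1)\,t^{i-j-1}\quad(i>j).
\]
Its symbol $(t-z)/(1-tz)$ is the reciprocal of a Blaschke factor, and we use the
standard state-space description of such a filter. With $c=\sqrt{t^2-1}$, the
product $y=Bx$ is computed by
\begin{equation}\label{eq:state}
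z_1=0,\qquad y_i=tx_i+cz_i,\qquad z_{i+1}=cx_i+tz_i .
\end{equation}

\begin{lemma}\label{lem:toeplitz}
We have $\sigma_2(B)=\cdots=\sigma_h(B)=1$. If $(t^2-1)t^{h-3}\le1$, then every
cross of $B$ with fewer than $h$ pivots has $\|E\|_{\max}\ge t$.
\end{lemma}

\begin{proof}
Since $t^2-c^2=1$, the recursion gives $y_i^2-x_i^2=z_{i+1}^2-z_i^2$. Summation
yields $\|Bx\|_2^2=\|x\|_2^2+z_{h+1}^2$. Thus $B^\top B-\Id$ is positive
semidefinite of rank one, which proves the first claim.

Consider a cross $(I,J)$ with fewer than $h$ pivots. Every principal minor of
order $j$ equals $t^j$. If $I=J$, it follows that $|E_{pp}|=t$ for each
$p\notin I$.

Suppose that $I\ne J$, and let $\Delta$ be their symmetric difference. For
$\ell\in J\setminus I$, construct $x$ along with \eqref{eq:state} as follows.
Set $x_i=0$ for $i<\ell$ and $x_\ell=1$. For $i>\ell$, set
\begin{equation}\label{eq:control}
x_i=-cz_i/t\ \text{ if }i\in I,\qquad x_i=0\ \text{ if }i\notin I .
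\end{equation}
Then $y=Bx$ vanishes on $I$, while $y_\ell=t$ and $z_{\ell+1}=c$. The two cases
of \eqref{eq:control} give $z_{i+1}=z_i/t$ and $z_{i+1}=tz_i$, respectively.

We claim that $\ell$ has a successor in $\Delta$ and that this successor lies in
$I\setminus J$. If $\ell$ were the largest element of $\Delta$, then $x$ would
be supported on $J$, giving a nonzero null vector of $B(I,J)$. If the next
element $\ell'$ of $\Delta$ were in $J\setminus I$, we could instead set
$x_{\ell'}=-tz_{\ell'}/c$ and $x_i=0$ for $i>\ell'$. Then $z_{\ell'+1}=0$, so
$y_i=0$ for all $i>\ell'$. Again $x$ would be supported on $J$ and $y$ would
vanish on $I$. Both cases contradict the nonsingularity of $B(I,J)$, which
proves the claim.

The sets $J\setminus I$ and $I\setminus J$ have the same size, so the successor
map is a bijection between them. Take $\ell=\max(J\setminus I)$. Its successor
$p$ is then the only element of $I\setminus J$ larger than $\ell$, and the
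vector $x$ in \eqref{eq:control} is supported on $J\cup\{p\}$. We have $Ex=Bx$
because $B(I,:)x=0$. Since $E$ vanishes on the columns $J$, it follows that
$E_{\ell p}x_p=y_\ell=t$. Finally, $|z_p|\le c\,t^{p-\ell-1}$ and
$p-\ell\le h-1$, so
\[
|x_p|=\frac{c|z_p|}{t}\le(t^2-1)\,t^{h-3}\le1 .
\]
Hence $|E_{\ell p}|\ge t$.
\end{proof}

Direct sums of this matrix determine the cost of a constant close to one.

\begin{theorem}\label{thm:log}
Let $1\le k\le s$, $\rho=N/k$, and $h=\lceil\rho\rceil$. Then
\begin{equation}\label{eq:sandwich}
\Big(\frac{h}{2\ln h}\Big)^{1/h}\le C_{\max}(k,s)\le C(k,s)
\le(\eu^2\rho)^{1/(\rho-1)} .
\end{equation}
Consequently, the least $s$ with $C(k,s)\le1+\epsilon$ and the least $s$ with
$C_{\max}(k,s)\le1+\epsilon$ are both
\[
(1+o(1))\,\frac k\epsilon\ln\frac1\epsilon
\qquad\text{as }\epsilon\to0,\text{ uniformly in }k .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:main}. For the lower bound, note that
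$h\ge2$ and let $t=(h/(2\ln h))^{1/h}$. Since $1<2\ln h<h$, we have
$0<\ln t\le(\ln h)/h$. Therefore
\[
(t^2-1)t^{h-3}=(1-t^{-2})t^{h-1}\le2(\ln t)\,t^h\le1,
\]
and Lemma \ref{lem:toeplitz} applies. Let $A$ be the direct sum of $k$ copies of
$B$, so that $\sigma_{k+1}=1$. A nonsingular block of $A$ uses equally many rows
and columns from each copy. It thus defines a cross in each copy, and its
residual is the direct sum of their residuals. Since $s<kh$, some copy receives
fewer than $h$ pivots, and $\|E\|_{\max}\ge t$.

Both ends of \eqref{eq:sandwich} depend only on $\rho$, and both equal
$1+(1+o(1))(\ln\rho)/\rho$ as $\rho\to\infty$. For fixed $\lambda>0$ and
$\rho=\lambda\epsilon^{-1}\ln(1/\epsilon)+\O(1)$, this is
$1+(1+o(1))\epsilon/\lambda$. For small $\epsilon$, the constants are therefore
above $1+\epsilon$ if $\lambda<1$ and below it if $\lambda>1$. Monotonicity in
$s$ completes the proof.
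\end{proof}

Replacing $\eu^2$ by $\eu^3$ does not affect the last calculation, so Algorithm
\ref{alg:restart} attains the asymptotically optimal pivot count in
$\O(\ln(k+1))$ passes. The theorem also shows that the count $\O(k/\epsilon)$,
known for truncated cores and for positive-semidefinite matrices, does not
extend to crosses of general matrices.

\subsection{Difference matrices}

Let $D_N\in\R^{N\times N}$ have $1$ on the diagonal, $-1$ on the subdiagonal,
and zeros elsewhere. Each row has at most one entry of each sign, so $D_N$ is
totally unimodular: all its minors lie in $\{0,\pm1\}$. Residual entries are
ratios of minors, and $D_N$ is nonsingular. Hence \emph{every cross with fewer
than $N$ pivots has $\|E\|_{\max}=1$}. The same holds for a direct sum of
difference matrices of total order $N$.

The matrix $D_N^\top D_N$ is tridiagonal, with diagonal $(2,\ldots,2,1)$ and
off-diagonal entries $-1$. Put $\phi_i=(2i-1)\pi/(2N+1)$ for $i\in[N]$. Its unit
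eigenvectors are $2(2N+1)^{-1/2}(\sin j\phi_i)_{j=1}^N$, with eigenvalues
$4\sin^2(\phi_i/2)$. Reversing the coordinates gives the eigenvectors of
$D_ND_N^\top$. The SVD of $D_N$ therefore satisfies
\begin{equation}\label{eq:difference}
\sigma_{N+1-i}(D_N)\le\frac{(2i-1)\pi}{2N+1}\le\frac{\pi i}{N},
\qquad
U_{\ell q}^2,\ V_{pq}^2\le\frac4{2N+1}.
\end{equation}

\begin{theorem}\label{thm:orders}
The estimates of Theorems \ref{thm:main} and \ref{thm:max} are sharp in the
following senses.
\begin{enumerate}
\item
For all $1\le k\le s$, we have $\pi^{-1}(N/d)^2\le C(k,s)\le\eu(N/d)^2$.
\item
Let $\gamma_1\ge\cdots\ge\gamma_N>0$ and
$\Phi=\min_{1\le i\le N}(N/i)\gamma_{N+1-i}$. Every matrix with
$\sigma_q\le\gamma_q$ for $q\le N$ has a cross with at most $s$ pivots and
$\|E\|_{\max}\le\eu\Phi$. For some such matrix, all crosses with at most $s$
pivots have $\|E\|_{\max}=\Phi/\pi$.
\item
If $k\le s\le2k-1$, there is a matrix with $\delta_k(A)>0$ for which every cross
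with at most $s$ pivots satisfies
\[
\|E\|_{\max}\ge\frac{N^2}{16\pi d^{3/2}}\,\delta_k(A).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:main} and from
\eqref{eq:spectral} and \eqref{eq:beta}, minimized over $0\le k\le s$. For
$A=D_N$, \eqref{eq:difference} gives
\[
\|u_\ell\|_{\sigma,k}^2,\ \|v_p\|_{\sigma,k}^2
\le\frac{4\pi}{(2N+1)^2}\sum_{i=1}^d(2i-1)\le\frac{\pi d^2}{N^2},
\]
which proves the first lower bound. For the second, take $A=(\Phi/\pi)D_N$ and
observe that $\sigma_{N+1-i}\le\Phi i/N\le\gamma_{N+1-i}$.

In the third case $2d\le N$. Let $A$ be a direct sum of $2d$ difference matrices
whose orders $N_i\ge\lfloor N/(2d)\rfloor$ add up to $N$. Then
$2N_i+1\ge N/(2d)$. Let $\tau_i$ be the smallest singular value of the $i$th
summand, and let $x_i,y_i$ be its unit singular vectors, extended by zeros. Form
$X,Y\in\R^{N\times2d}$ with columns $\sqrt{\tau_i}\,x_i$ and
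$\sqrt{\tau_i}\,y_i$. Then $A-XY^\top$ has rank $N-2d$. Each row of $X$ or $Y$
has at most one nonzero entry, and by \eqref{eq:difference} its modulus is at
most $2\sqrt\pi/(2N_i+1)\le4\sqrt\pi\,d/N$.

Let $F\in\R^{2d\times2d}$ be the discrete sine transform,
\[
F_{ij}=\sqrt{\frac2{2d+1}}\,\sin\frac{\pi ij}{2d+1}.
\]
It is symmetric and orthogonal, so its eigenvalues are $\pm1$. Replacing $F$ by
$-F$ if necessary, we may assume that $\rank(\Id-F)\le d$. Then
\[
A-XFY^\top=(A-XY^\top)+X(\Id-F)Y^\top
\]
has rank at most $N-d=k$. Since $\|F\|_{\max}\le d^{-1/2}$, we obtain
\[
0<\delta_k(A)\le\|XFY^\top\|_{\max}\le\frac{16\pi d^{3/2}}{N^2}.
\]
Every cross with at most $s$ pivots has error one, which proves the claim.
\end{proof}

Polynomial oversampling cannot improve on the order $\sqrt k$ in Theorem
\ref{thm:max} either. If $k$ is the square of a prime and $j\ge2$ is an integer,
the identity matrix of order $k^{(j+1)/2}$ has $\delta_k\le j/\sqrt k$ by a
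construction of DeVore \cite[Lemma 10]{Ull}. All of its incomplete crosses have
error one.

\section{Conclusion}

The pivot determinant in the blade formula need not appear in the error bound.
Starting from a stable block and keeping the best of several consecutive ACA
iterates gives the entrywise guarantee of the truncated SVD up to a constant.
That constant is at most $8$ with twofold oversampling, and reducing it to
$1+\epsilon$ costs $(1+o(1))k\epsilon^{-1}\ln(1/\epsilon)$ pivots in the worst
case. A logarithmic number of greedy passes attains this count.

Two questions are left open. When $s/k$ is a fixed number greater than one, we
know $C(k,s)$ only up to a constant factor. Our algorithm also inspects every
entry of the matrix, and it would be useful to identify kernel classes for which
a stable block and the subsequent pivots can be found from a few rows and
columns.

\end{document}
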